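\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kc}{\mc{K}_c(\R^d)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for Galerkin optimization
over convex and compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Rieger's theorem on the convergence of minimizers
over polytopes with prescribed normals to minimizers over all convex and
compact subsets of $\R^d$.
From convex geometry it uses only support functions and Blaschke's selection
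theorem, and it does not require the polytope spaces to be nested.
\end{abstract}

{\small\noindent{\bf Keywords:}
Convex bodies, prescribed normals, Galerkin sequences, convergence of
minimizers.}

\section{Introduction}

An optimization problem whose unknown is a convex set becomes
finite-dimensional when the unknown is restricted to the space $\mc{G}_A$ of
polyhedra $\{x:Ax\le b\}$ with a fixed matrix $A$.
Rieger \cite{Rieger:17} developed this idea into a Galerkin method.
His main result \cite[Theorem 52]{Rieger:17} states that, for a suitable
relaxation of the constraints, the discrete minimizers approach the
minimizers of the original problem along every nested Galerkin sequence of
such spaces.

The proof in \cite{Rieger:17}, which is the only one we know, first
establishes convergence of the feasible sets (Proposition 51) and then
applies an abstract stability result (Theorem 44).
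Existence of the discrete minimizers requires $\mc{G}_A$ to be closed.
This is Corollary 20, obtained from a bi-Lipschitz parametrization of
$\mc{G}_A$ and a description of the parameter cone by inequalities, and thus
from Farkas' lemma, linear programming duality, the decomposition theorem for
polyhedra and Hoffman's error bound \cite{Hoffman}.
The recent variant \cite[Section 8]{Rieger:26} for polytopes in vertex
representation also works with an abstract stability theorem.
In \cite[Lemma 1]{Houska}, subclasses of $\mc{G}_A$ with a fixed
configuration are shown to be closed by means of a common vertex
representation.

\medskip

The purpose of this note is to prove the theorem from three elementary lemmas
and one passage to the limit, without any of these tools.

In Section \ref{space}, we obtain closedness of $\mc{G}_A$ from a nearest
point argument, and we bound Rieger's approximation constant $\kappa_A$ by the
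Cauchy--Schwarz inequality.
In Section \ref{optim}, we test the Galerkin property on the unit ball to see
that $\kappa_{A_k}\to0$, and we deduce the convergence result, which is
Theorem \ref{main} below.
The limit $\kappa_{A_k}\to0$ is needed to obtain the theorem as stated:
it is a hypothesis of \cite[Proposition 51]{Rieger:17}, but it is neither
assumed in \cite[Theorem 52]{Rieger:17} nor verified in its proof.
Nestedness turns out to be unnecessary, and convergence of the feasible sets
becomes a consequence of the theorem.

\medskip

Two short steps are Rieger's and are reproduced in full, namely estimate
\eqref{rieger} below \cite[Theorem 40]{Rieger:17} and the feasibility of
projected sets \cite[Proposition 51]{Rieger:17}.
Freezing an active set along a subsequence is a common device in polyhedral
optimization, the link between coverings of the sphere and inscribed balls is
classical \cite[Chapter 5]{Aubrun}, and the final comparison of values is the
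usual one in $\Gamma$-convergence \cite[Chapter 7]{DalMaso}.
For other error estimates on grids of normals, see \cite{Balashov,Kamenev}.

\section{Polyhedra with prescribed normals} \label{space}

We fix notation in Section \ref{setting}, prove that $\mc{G}_A$ is closed in
Section \ref{closedsec}, and estimate its approximation error in Section
\ref{approxsec}.

\subsection{Notation and preliminaries} \label{setting}

Let $\|\cdot\|$ be the Euclidean norm on $\R^d$, with closed unit ball $B$
and unit sphere $S^{d-1}$.
For nonempty sets $C,C'\subset\R^d$, put
\begin{align*}
\dist(C,C')&:=\sup_{x\in C}\inf_{y\in C'}\|x-y\|,\\
\dist_H(C,C')&:=\max\{\dist(C,C'),\dist(C',C)\}.
\end{align*}
The nonempty convex and compact subsets of $\R^d$ form a metric space $\Kc$
under $\dist_H$.
For $C\in\Kc$ and $u\in\R^d$, we write $\|C\|:=\max_{x\in C}\|x\|$ and
$\sigma_C(u):=\max_{x\in C}u^Tx$.
The Cauchy--Schwarz inequality gives
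\begin{equation} \label{lip}
\sigma_C(u)\le\sigma_C(v)+\|C\|\,\|u-v\|\quad\forall\,u,v\in\R^d.
\end{equation}

We use two textbook facts \cite[Sections 1.7 and 1.8]{Schneider}.
First, for $C,C'\in\Kc$ and $\eps\ge0$, the separation theorem yields
\begin{equation} \label{sep}
\dist(C,C')\le\eps\ \Leftrightarrow\ C\subset C'+\eps B\ \Leftrightarrow\
\sigma_C\le\sigma_{C'}+\eps\ \text{on}\ S^{d-1}.
\end{equation}
Thus convergence in $\Kc$ is uniform convergence of support functions on
$S^{d-1}$, and it preserves inclusions.
Second, by Blaschke's selection theorem, the set $\{C\in\Kc:\|C\|\le R\}$ is
compact for each $R\ge0$.

\medskip

As in \cite{Rieger:17}, the rows $a_1^T,\ldots,a_N^T$ of every matrix
$A\in\R^{N\times d}$ in this note are unit vectors.
The space $\mc{G}_A$ consists of the nonempty sets among
\[Q_{A,b}:=\{x\in\R^d:Ax\le b\},\quad b\in\R^N.\]
The projection of $C\in\Kc$ to this space is
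\[P_A(C):=\{x\in\R^d:a_i^Tx\le\sigma_C(a_i),\ i=1,\ldots,N\}.\]
Clearly $C\subset P_A(C)\in\mc{G}_A$, and $C\subset C'$ implies
$P_A(C)\subset P_A(C')$.

\subsection{Closedness of $\mc{G}_A$} \label{closedsec}

The following argument applies whether or not the limit has interior points.

\begin{lemma} \label{closed}
The set $\mc{G}_A\cap\Kc$ is closed in $\Kc$.
\end{lemma}

\begin{proof}
Let $Q_n=Q_{A,b^n}\to C$ in $\Kc$.
We show that every $x\in P_A(C)$ lies in $C$, so that $C=P_A(C)\in\mc{G}_A$.
Let $y_n$ be the point of $Q_n$ nearest to $x$.
After passing to a subsequence, we have $y_n\to y\in C$, and the active set
$I=\{i:a_i^Ty_n=b^n_i\}$ is independent of $n$.
For $i\in I$,
\[a_i^Ty=\lim_{n\to\infty}a_i^Ty_n=\lim_{n\to\infty}\sigma_{Q_n}(a_i)
=\sigma_C(a_i)\ge a_i^Tx.\]
The remaining constraints are strict at $y_n$, so for each $n$, we have
$y_n+t(x-y)\in Q_n$ for all small $t>0$.
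None of these points is nearer to $x$ than $y_n$, which implies
$(x-y_n)^T(x-y)\le0$.
In the limit, $\|x-y\|^2\le0$, and hence $x=y\in C$.
\end{proof}

\subsection{The approximation error} \label{approxsec}

Rieger's constant is
\[\kappa_A:=\sup_{c\in S^{d-1}}\inf\{w(p):p\in\R^N_+,\ A^Tp=c\},\quad
w(p):=\sum_{i=1}^Np_i\Big\|a_i-\frac{A^Tp}{\|p\|_1}\Big\|.\]
We control it through the number
\[r_A:=\min_{c\in S^{d-1}}\max_{1\le i\le N}a_i^Tc\le1,\]
which is the cosine of the angular covering radius of the normals.

\begin{lemma} \label{approx}
If $r_A>0$, then $\kappa_A^2\le r_A^{-2}-1$, and every $C\in\Kc$ satisfies
$P_A(C)\in\Kc$ and $\dist_H(P_A(C),C)\le\kappa_A\|C\|$.
\end{lemma}

\begin{proof}
Let $c\in S^{d-1}$, consider any $p\in\R^N_+$ with $A^Tp=c$, and put
$s:=\|p\|_1$.
By the Cauchy--Schwarz inequality,
\[w(p)^2\le s\sum_ip_i\|a_i-c/s\|^2=s\Big(s-\frac2s+\frac1s\Big)=s^2-1.\]
Statement \eqref{sep} with $\eps=0$ gives
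$r_AB\subset\conv\{a_1,\ldots,a_N\}$.
Writing $r_Ac$ as a convex combination of the $a_i$ and dividing by $r_A$, we
obtain such a vector $p$ with $s=1/r_A$.
This proves the bound on $\kappa_A$.

For every $p$ as above and every $x\in P_A(C)$, inequality \eqref{lip} with
$u=a_i$ and $v=c/s$ yields
\begin{equation} \label{rieger}
c^Tx=\sum_ip_ia_i^Tx\le\sum_ip_i\sigma_C(a_i)\le\sigma_C(c)+w(p)\|C\|.
\end{equation}
Hence $c^Tx\le\sigma_C(c)+\kappa_A\|C\|$ for all $c\in S^{d-1}$.
In particular, $P_A(C)$ is bounded, and the claim follows from \eqref{sep}
and $C\subset P_A(C)$.
\end{proof}

\section{Convergence of the Galerkin method} \label{optim}

In Section \ref{galsec}, we show that the error bound of Lemma \ref{approx}
tends to zero along every Galerkin sequence.
In Section \ref{mainsec}, we state and prove the convergence theorem.

\subsection{Galerkin sequences} \label{galsec}

The following notion is taken from \cite[Definition 45]{Rieger:17}.

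\begin{definition}
Matrices $A_k\in\R^{N_k\times d}$, $k=0,1,\ldots$, form a Galerkin sequence
if, for some nonnegative real numbers $\alpha_k\to0$,
\[\inf_{Q\in\mc{G}_{A_k}}\dist_H(C,Q)\le\alpha_k\|C\|
\quad\text{for all $k$ and all}\ C\in\Kc.\]
The sequence is nested if each $A_k$ is a submatrix of $A_{k+1}$.
\end{definition}

We only need this inequality for $C=B$.

\begin{lemma} \label{galerkin}
Every Galerkin sequence satisfies $r_{A_k}>0$ for all $k$ and
$\kappa_{A_k}\to0$.
\end{lemma}

\begin{proof}
Fix $k$, and abbreviate $A:=A_k$ and $\beta_k:=\alpha_k+2^{-k}$.
Choose $Q=Q_{A,b}\in\mc{G}_A$ with $\dist_H(B,Q)\le\beta_k$, and
$c\in S^{d-1}$ with $a_i^Tc\le r_A$ for all $i$.
The bounded set $Q$ contains no ray in direction $c$, so $r_A>0$.
By \eqref{sep}, we have $b_i\ge\sigma_Q(a_i)\ge1-\beta_k$ for all $i$.
If $\beta_k<1$, it follows that
\[\frac{1-\beta_k}{r_A}\,c\in Q\subset(1+\beta_k)B,\quad\text{and so}\quad
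r_A\ge\frac{1-\beta_k}{1+\beta_k}.\]
Thus $r_{A_k}\to1$, and Lemma \ref{approx} gives $\kappa_{A_k}\to0$.
\end{proof}

\subsection{The optimization problem and its discretization} \label{mainsec}

Let $\Phi:\Kc\to\R$ be continuous, let $\Psi:\Kc\to(\R^m,\|\cdot\|_\infty)$
be $L$-Lipschitz, and let $\check C,\hat C\in\Kc$.
The task is to minimize $\Phi$ over
\[\mc{M}:=\{C\in\Kc:\Psi(C)\le0,\ \check C\subset C\subset\hat C\}.\]
Given a Galerkin sequence $(A_k)$, put $P_k:=P_{A_k}$ and
$\eps_k:=\kappa_{A_k}\|\hat C\|$.
With $\mathbf{1}:=(1,\ldots,1)^T\in\R^m$, the discrete feasible sets of
\cite[Section 3.4]{Rieger:17} are
\[\mc{M}_k:=\{C\in\mc{G}_{A_k}:P_k(\check C)\subset C\subset P_k(\hat C),\
\Psi(C)\le L\eps_k\mathbf{1}\}.\]
Nonempty subsets of $\Kc$ are compared by the semi-distance
\[\mc{D}(\mc{X},\mc{Y}):=\sup_{C\in\mc{X}}\inf_{C'\in\mc{Y}}\dist_H(C,C').\]
The following statement contains \cite[Theorem 52]{Rieger:17}.

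\begin{theorem} \label{main}
Let $(A_k)$ be a Galerkin sequence, nested or not, let
$\mc{M}\neq\emptyset$, and let $\Phi_k:\mc{M}_k\to\R$ be lower semicontinuous
functions with
\[\eta_k:=\sup_{C\in\mc{M}_k}|\Phi(C)-\Phi_k(C)|\to0.\]
Then $\mc{S}:=\argmin_{\mc{M}}\Phi$ and all sets
$\mc{S}_k:=\argmin_{\mc{M}_k}\Phi_k$ are nonempty, and
\[\mc{D}(\mc{S}_k,\mc{S})\to0,\qquad
\min_{\mc{M}_k}\Phi_k\to\min_{\mc{M}}\Phi.\]
\end{theorem}

\begin{proof}
By Lemmas \ref{approx} and \ref{galerkin}, the numbers $\eps_k$ are finite
and tend to zero, and
\begin{equation} \label{outer}
\Psi(C)\le L\eps_k\mathbf{1},\quad\check C\subset C\subset\hat C+\eps_kB
\qquad\forall\,C\in\mc{M}_k.
\end{equation}
Lemma \ref{approx}, monotonicity of $P_k$ and the Lipschitz property of
$\Psi$ give
\begin{equation} \label{inner}
\dist_H(P_k(C),C)\le\eps_k,\quad P_k(C)\in\mc{M}_k
\qquad\forall\,C\in\mc{M}.
\end{equation}
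So $\mc{M}$ and all $\mc{M}_k$ are nonempty subsets of the compact set
\[\mc{B}:=\{C\in\Kc:\|C\|\le\|\hat C\|+\sup\nolimits_k\eps_k\}.\]
They are closed by Lemma \ref{closed}, because $\Psi$ is continuous and
inclusions pass to limits.
Hence $\Phi$ and $\Phi_k$ attain their minima on them.

Fix $C^*\in\mc{S}$, and choose $C_k\in\mc{S}_k$ with
$\mc{D}(\mc{S}_k,\mc{S})\le2\mc{D}(\{C_k\},\mc{S})$.
By \eqref{inner}, we have $\Phi_k(C_k)\le\Phi_k(P_k(C^*))$, and therefore
\begin{equation} \label{value}
\Phi(C_k)\le\Phi(P_k(C^*))+2\eta_k\to\Phi(C^*).
\end{equation}
Every cluster point of $(C_k)$ lies in $\mc{M}$ by \eqref{outer}, and then in
$\mc{S}$ by \eqref{value}.
Since $\mc{B}$ is compact, this implies $\mc{D}(\{C_k\},\mc{S})\to0$ and
$\Phi(C_k)\to\Phi(C^*)$.
Both asserted limits follow, as $|\Phi_k(C_k)-\Phi(C_k)|\le\eta_k$.
\end{proof}

We record two by-products, neither of which was used above.

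\begin{remark}
Theorem \ref{main} with $\Phi=\Phi_k=0$ gives $\mc{D}(\mc{M}_k,\mc{M})\to0$,
and \eqref{inner} gives $\mc{D}(\mc{M},\mc{M}_k)\le\eps_k$.
This recovers the convergence of the feasible sets in
\cite[Proposition 51]{Rieger:17}.
\end{remark}

\begin{remark} \label{sharp}
Both bounds in Lemma \ref{approx} are attained.
Let $r:=r_A>0$ and $\tau:=\sqrt{1-r^2}/r$, choose $c\in S^{d-1}$ with
$t_i:=a_i^Tc\le r$ for all $i$, and consider the disc
$D:=\{x\in B:c^Tx=0\}$.
Then $\tau t_i\le\sqrt{1-t_i^2}=\sigma_D(a_i)$, which is trivial for
$t_i\le0$ and follows from $t_i\le r$ otherwise.
Hence $\tau c\in P_A(D)$, and
\[\tau\le\dist_H(P_A(D),D)\le\kappa_A\|D\|\le\kappa_A\le\tau.\]
So $\kappa_A$ is the tangent of the angular covering radius of the normals.
\end{remark}

\section{Conclusion}

Convergence of the Galerkin method rests on the closedness of $\mc{G}_A$ and
on the covering radius of the normals.
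The description of the parameter cone in \cite{Rieger:17} remains important
for solving the discrete problems numerically, but the convergence theory can
do without it.

\medskip

Remark \ref{sharp} bears on the third cluster of questions in
\cite[Section 4]{Rieger:17}: choosing $N$ normals that minimize $\kappa_A$ is
the classical problem of covering the sphere by $N$ equal caps of least
radius.
Our argument uses global minimality in \eqref{value}, so it does not address
the questions on local minimizers raised there.

\end{document}
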